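# A Label–Regeneration Frontier for Asymptotically Safe Language Model Outputs with Learned Checkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerating a language model's output until checkers approve it can make failures arbitrarily rare, provided the checkers' favorite outputs are safe. We ask what can be guaranteed when the checkers must instead be learned from finitely many labels. For every generator, prompt distribution and checker class containing the true safety rule, we determine the optimal tradeoff among labels, regenerations and failure rate up to logarithmic factors. Unanimous voting attains it. For a single prompt, three labels on average drive the failure rate to zero, uniformly over generators, exactly when the class has finite VC dimension. For ReLU checkers on $D$ features, $m$ labels and $C$ generations give failure rate $\Theta(m^{-1}C^{-1/D})$. If only unfiltered outputs are labeled, the rate is $\Theta(\min\{m^{-1},(mC)^{-1/D}\})$. For linear probes, the exponent of $C$ improves to $1/\lfloor D/2\rfloor$.

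## 1. Introduction

A large language model (LLM) that is usually safe will still produce harmful outputs if it is used often enough. Watts and Sokol (2024) address this with Repeated Checking with Regeneration (RCR): checkers vote on each output, and a rejected output is replaced by a fresh one. They argue that the failure rate falls exponentially with cost when the most-approved output is safe. From 50 labeled responses to one attack prompt they project failure rates of one in a trillion, and they suggest fine-tuning discriminators to serve as checkers.

The difficulty is the assumption, since a checker trained on limited data has blind spots. With a fixed imperfect checker, the failure rate can have a floor that no amount of regeneration removes (Stroebl et al., 2024; Dorner et al., 2025; Han, 2026). These analyses take the checker as given. They leave open whether the floor is forced by the limited data or by the way the data were used.

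One remedy is to collect more labels. General methods for keeping a generative model's invalid outputs below $\varepsilon$ use at least order $1/\varepsilon$ of them (Hanneke et al., 2018; Rittler and Chaudhuri, 2024). Classification to error $\varepsilon$ needs that many, even with active labeling, whenever the class has infinite star number (Hanneke and Yang, 2015). This already includes halfplanes.

Zero failure is possible with more structure or stronger access. Examples include suitable classes or distributions (Natarajan, 1987; El-Yaniv and Wiener, 2010), queries at synthetic points (Hanneke et al., 2026), and a true label for every released output (Dughmi et al., 2026).

This paper treats labels and regenerations as two resources and determines the exchange rate between them. Our main theorem says that achieving failure rate $1/n$ over a whole class is equivalent to achieving *zero* failure over its hardest $n$ members with the help of a teacher. The lower bound covers every rule for choosing among generated outputs, and the upper bound is attained by RCR. We then show that every class falls into one of three regimes, and we compute the rates for neural and linear checkers. In the one-prompt setting of Watts and Sokol, limited data force no floor for any class of finite VC dimension.

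Several ingredients come from earlier work. Our teaching quantity adapts the extended teaching dimension, and we use the associated halving argument (Hegedűs, 1995). Greedily built unanimous panels appear in Goldwasser et al. (2020). We select examples by the exponential mechanism (McSherry and Talwar, 2007), with the harmonic score familiar from proportional approval voting. The three-label result is closely related to low-crossing partitions (Chazelle and Welzl, 1989), and the geometric bounds use standard range-searching tools. To our knowledge, the frontier, the trichotomy and the rates are new, apart from the classical zero-failure case.

## 2. Model

Let $X$ be a finite set of outputs, each tagged with its prompt. A prompt $z$ is drawn from a fixed distribution, and the generator then samples independently from $\mu_z$. We identify a checker with the set of outputs it approves. The set $h^*$ of safe outputs is an unknown member of a known class $\mathcal H$ of checkers. Write $N=|X|$ and $M=|\mathcal H|$.

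A *selector with budget $C$* sees the prompt and $C$ generated outputs. It releases one of them or refuses, and it may randomize. Best-of-$C$ ranking, tournaments and sequential voting are all selectors. Let $\nu(A)$ be the probability that it releases an output in $A$. Its *answer rate* is $\nu(X)$ and its *failure rate* is $\nu(X\setminus h^*)$. An output must be generated to be released, so

$$\nu(A)\le W(A):=\mathbb E_z\big[1-(1-\mu_z(A))^C\big].\tag{1}$$

*Unanimous RCR* releases the first output approved by every member of a panel. If $A$ is the intersection of the panel, its answer rate is $W(A)$.

A *training procedure* knows the class, the prompt distribution and the generator. It adaptively asks whether chosen outputs are safe, and then returns a selector. No labels are available after training. The procedure must meet its stated answer rate almost surely. Its label count and failure rate are expectations over its randomness, maximized over $h^*\in\mathcal H$.

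### 2.1 The Teaching Rate

Take a subfamily $F\subseteq\mathcal H$, a reference labeling $g\subseteq X$, and examples $S\in X^m$. Define

$$A(F,g,S)=\bigcap\{h\in F:\ h\text{ agrees with }g\text{ on }S\},$$

where an empty intersection is $X$. If $h^*\in F$ and the true labels of $S$ match $g$, every output in this set is safe. The *teaching rate* is

$$T(n,m,C)=\min_{|F|\le n}\ \min_{g\subseteq X}\ \max_{S\in X^m}\ W\big(A(F,g,S)\big).$$

It is the answer rate that a teacher can certify with $m$ examples when only $n$ checkers are in contention. Its definition involves no adaptivity and no failure probability.

### 2.2 Generator-Independent Guarantees

We also study the setting of Watts and Sokol, which has one prompt and a generator that is usually safe. Here $\mathcal H$ may be an infinite class on any domain. The generator $\mu$ is any finitely supported distribution, and $X$ is its support. The truth is any $h^*\in\mathcal H$ with $\mu(h^*)\ge 1/2$, and we call such checkers *admissible*.

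Let $\varepsilon_{\mathcal H}(m,C)$ be the optimal failure rate with $m$ labels, budget $C$ and answer rate $0.99$, in the worst case over $\mu$. Define $\varepsilon^{\rm off}_{\mathcal H}(m,C)$ in the same way for *off-policy* procedures. These receive labeled independent draws from $\mu$ and control only how many they receive.

A *star* is a set of outputs such that, for each member, some checker rejects it and approves all the others. Let $\mathfrak s$ be the supremum of the sizes of finite stars. This is a one-sided version of the star number of Hanneke and Yang (2015), and it is at least the VC dimension $d$.

If $d<\infty$, there is an exponent $\sigma\ge1$ such that any $n$ checkers produce $O(n^\sigma)$ distinct vote patterns. By Sauer's lemma and Assouad (1983), $\sigma=2^{d+1}$ always works.

## 3. Results

Our first result holds separately for each generator, prompt distribution and class.

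**Theorem 1 (the frontier).** Let $n,m,C$ be positive integers, let $0<\delta<1$, and write $T=T(n,m,C)$.

**(a)** Suppose that $n\ge 8\ln(4N^m)/\delta$, or that $\mu_z(h)\ge1/4$ for all $z$ and all $h\in\mathcal H$. Then $O(m\log(2N)\log(2M))$ labels suffice to train unanimous RCR with at most $n$ checkers, budget $C$, answer rate at least $T-2\delta$, and failure rate at most

$$\frac{4(1+\log_2M)(1+\ln C)}{\delta n}.$$

**(b)** Every procedure with at most $m/(2\lceil\log_2 2n\rceil)$ labels, budget $C$ and answer rate at least $T+\delta$ has failure rate at least $\delta/(4n)$.

Up to these logarithms and the slack $\delta$, the optimal failure rate is therefore $1/n$, for the largest $n$ at which the teaching rate meets the required answer rate. The budget $C$ is the same in both parts. The first alternative in (a) covers failure rates too small for the labels to measure directly. The second covers all failure rates.

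**Theorem 2 (three regimes).** Every class $\mathcal H$ falls into exactly one of the following cases.

1. If $\mathfrak s<\infty$, then $\varepsilon_{\mathcal H}(16\mathfrak s,20)=0$.
2. If $\mathfrak s=\infty$ and $d<\infty$, there are constants $c,K>0$ such that, for all $m\ge3$ and $C\ge2$,
$$\frac{c}{mC}\ \le\ \varepsilon_{\mathcal H}(m,C)\ \le\ \frac{K\ln C}{C^{1/\sigma}}.$$
3. If $d=\infty$, then $\varepsilon_{\mathcal H}(m,C)\ge0.495$ for all $m$ and $C$.

In particular, $\varepsilon_{\mathcal H}(3,C)\to0$ as $C\to\infty$ if and only if $d<\infty$.

The next two results give the rates for the most common learned checkers. Both act on a vector of $D\ge2$ features of the output.

**Theorem 3 (neural checkers).** Fix a fully connected ReLU architecture on $\mathbb R^D$ with at least two units in its first hidden layer. Let $\mathcal H$ consist of the sets $\{f\ge0\}$, where $f$ is a network with this architecture. For all $m\ge m_0$ and $C\ge C_0$,

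$$\varepsilon_{\mathcal H}(m,C)=\Theta\!\left(\frac1{m\,C^{1/D}}\right),\qquad
\varepsilon^{\rm off}_{\mathcal H}(m,C)=\Theta\!\left(\min\left\{\frac1m,\ \frac1{(mC)^{1/D}}\right\}\right).$$

All constants depend only on the architecture.

**Theorem 4 (linear probes).** Let $\mathcal H$ be the closed halfspaces of $\mathbb R^D$, and let $k=\lfloor D/2\rfloor$. For every $\theta>0$ there are $c,K>0$ such that, for all sufficiently large $C$ and all $m\ge\ln^4C$,

$$\frac{c}{m\,C^{1/k}}\ \le\ \varepsilon_{\mathcal H}(m,C)\ \le\ \frac{K\ln^4(mC)}{m\,C^{1/(k+\theta)}}.$$

The proofs are in the Appendix.

## 4. Discussion

Theorem 2 shows that a few labels can justify an arbitrarily small expected failure rate, but generally not at logarithmic cost. With a fixed and sufficiently large number of labels, a class either reaches zero failure at a constant budget or needs a budget of at least order $1/\varepsilon$. A log-linear cost law can hold for a particular generator, but it is never the optimal generator-independent law. The lower bounds also apply to RCR without a cap, since stopping at 100 times its expected number of generations leaves an answer rate of at least $0.99$.

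Theorem 3 shows that it matters where labels are spent. If they are spent on unfiltered outputs, regeneration gains only a constant factor until $C$ is of order $m^{D-1}$. In an experiment, such a plateau would look like a floor. If they are spent on outputs that pass the filter, the two resources multiply from the start. The depth and width of the network affect the constants but not the exponents.

One could of course repeat a single labeled safe output forever. Our selectors must release fresh outputs, and for one prompt (1) gives $\nu\le C\mu$. The budget therefore also bounds how much of the generator's diversity is given up.

Theorem 1 covers many prompts, but the rates in Theorems 2–4 need not extend to them. Divide a star of even size $q$ among $q/2$ equally likely prompts, each with two equally likely outputs. No selector releases a given output with probability above $2/q$. The proof of Lemma 5 below then applies with $2$ in place of $C$, and gives a floor of order $1/m$. The teaching rate determines which applications escape this floor.

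We assume exact labels, a known generator, and a class that contains the true safety rule. We count generations and labels, but not checker calls or training time, and we make no claim of computational efficiency. The logarithmic gaps in Theorem 1 and the slack in Theorem 4 remain open.

## Impact Statement

This work aims to clarify which safety claims a given amount of labeled data can support. Its guarantees average over training and depend on the true safety rule belonging to the checker class. They should not be read as a certificate for a deployed system in which that assumption is untested.

## References

Assouad, P. Densité et dimension. *Ann. Inst. Fourier*, 1983.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

Chazelle, B. and Friedman, J. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.

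Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

Clarkson, K. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 1988.

Dorner, F., Chen, Y., Cruz, A., and Yang, F. ROC-n-reroll: How verifier imperfection affects test-time scaling. Preprint, 2025.

Dughmi, S., Haghifam, M., and Kalayci, Y. H. Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609, 2026.

El-Yaniv, R. and Wiener, Y. On the foundations of noise-free selective classification. *JMLR*, 2010.

Goldwasser, S., Kalai, A., Kalai, Y., and Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

Han, J. Partially correlated verifier cascades in LLM harnesses. arXiv:2607.13918, 2026.

Hanneke, S., Kalai, A., Kamath, G., and Tzamos, C. Actively avoiding nonsense in generative models. *COLT*, 2018.

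Hanneke, S., Mehrotra, A., Velegkas, G., and Zampetakis, M. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 1994.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Hegedűs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

Matoušek, J. Cutting hyperplane arrangements. *Discrete Comput. Geom.*, 1991.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Natarajan, B. On learning Boolean functions. *STOC*, 1987.

Rittler, N. and Chaudhuri, K. Distribution learning with valid outputs beyond the worst-case. *NeurIPS*, 2024.

Rosenthal, H. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

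Stroebl, B., Kapoor, S., and Narayanan, A. Inference scaling fLaws: The limits of LLM resampling with imperfect verifiers. arXiv:2411.17501, 2024.

Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

Watts, J. and Sokol, J. A voter-based stochastic rejection-method framework for asymptotically safe language model outputs. arXiv:2407.16994, 2024.

## A. Appendix: Proof of the Frontier

For the upper bound, we grow a panel until no further checker can substantially reduce a potential. The true safety rule is one possible addition, so it cannot reject much of what the panel approves. The main obstacle is that teaching examples chosen for one panel may overfit that panel. We avoid this by building a soft maximum over all example sets into the potential, and then auditing the result with a few labels. For the lower bound, we answer every query according to the worst reference labeling.

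### A.1 Proof of Theorem 1(a)

Put

$$\ell=\ln(4N^m),\qquad H_C=\sum_{j=1}^C\frac1j,\qquad \beta=\frac\ell\delta,\qquad b=\frac\ell{H_C}.$$

First suppose $n\ge8\beta$.

**The potential.** Define

$$\psi(p)=\sum_{j=1}^C\frac{1-(1-p)^j}{j},\qquad \Phi(A)=W(A)+\frac{\delta}{H_C}\,\mathbb E_z\,\psi(\mu_z(A)).$$

Then $W\le\Phi\le W+\delta\le2$. We have $\psi'(p)=\sum_{j=1}^C(1-p)^{j-1}$. Summing over the position of the first approved output, RCR with approved set $A$ has failure rate

$$u(A,h)=\mathbb E_z\big[\psi'(\mu_z(A))\,\mu_z(A\setminus h)\big]\tag{2}$$

when the truth is $h$. Since $\psi$ is concave and $W$ is monotone,

$$\Phi(A)-\Phi(A\cap h)\ge\frac{\delta}{H_C}\,u(A,h).\tag{3}$$

**One round of training.** Let $V$ be the set of checkers consistent with all labels so far. Let $g$ be the set of outputs approved by at least half of $V$. Define

$$Z(F)=\sum_{S\in X^m}e^{\beta\Phi(A(F,g,S))},\qquad\text{so that}\qquad N^m\le Z(F)\le N^me^{2\beta}.$$

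1. Start from $F=\emptyset$. While some $h\in\mathcal H$ has $Z(F\cup\{h\})<e^{-2\beta/n}Z(F)$, add it to $F$. The bounds on $Z$ force this to stop with $|F|<n$.
2. Write $A_S=A(F,g,S)$, and draw $S$ with probability $e^{\beta\Phi(A_S)}/Z(F)$. If $\Phi(A_S)<T-\delta$, end the round.
3. Label $S$. If any label disagrees with $g$, end the round.
4. Run RCR with approved set $A_S$ on a Poisson$(b)$ number of fresh prompts, and label what it releases. If every release is safe, return this selector. Otherwise end the round.

We repeat rounds until a selector is returned. Its panel is a subset of $F$, and its answer rate is at least $\Phi(A_S)-\delta\ge T-2\delta$.

**Analysis of a round.** Condition on all earlier rounds. By the definition of $T$, we have $Z(F)\ge e^{\beta T}$. So step 2 ends the round with probability at most $N^me^{-\beta\delta}=1/4$.

Let $u_S=u(A_S,h^*)$ if $h^*$ agrees with $g$ on $S$, and let $u_S=0$ otherwise. Adding $h^*$ to $F$ replaces $A_S$ by $A_S\cap h^*$ in the first case and leaves it unchanged in the second. The stopping rule in step 1, together with (3), gives

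$$e^{-2\beta/n}\le\frac{Z(F\cup\{h^*\})}{Z(F)}\le\mathbb E_S\,e^{-bu_S}.$$

Hence

$$\mathbb E_S\big[1-e^{-bu_S}\big]\le\frac{2\beta}n\le\frac14.\tag{4}$$

If step 4 is reached, the number of unsafe releases is Poisson$(bu_S)$. By (4), the round ends with a failed audit with probability at most $1/4$.

The round's expected contribution to the final failure rate is at most $\mathbb E_S[u_Se^{-bu_S}]$. Since $xe^{-x}\le1-e^{-x}$, (4) bounds this by

$$\frac{2\beta}{nb}=\frac{2H_C}{\delta n}.\tag{5}$$

**Counting rounds.** With conditional probability at least $1/2$, a round either returns a selector or finds a disagreement in step 3. A disagreement removes at least half of $V$, and $h^*$ is never removed. There are thus at most $R=1+\log_2M$ rounds of these two kinds, and at most $2R$ rounds in expectation.

The expected number of labels is at most $2R(m+b)$. By (5), the failure rate is at most $4RH_C/(\delta n)$. Since $b\le\ell$ and $H_C\le1+\ln C$, both bounds follow.

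**The remaining case.** Suppose $n<8\beta$ and $\mu_z(h)\ge1/4$ for all $z$ and $h$. Label $t=\lceil\delta n\rceil\le8\ell+1$ outputs generated from independent prompts, and use any consistent checker $h$ alone.

A union bound gives $\Pr[\mathbb E_z\mu_z(h\setminus h^*)>x]\le Me^{-tx}$. Integrating, the mean of $\mathbb E_z\mu_z(h\setminus h^*)$ is at most $(1+\ln M)/t$. Since $\psi'(p)\le1/p$, (2) bounds the failure rate by $4(1+\ln M)/(\delta n)$. Taking $F=\{h\}$ and $g=h$ in the definition of $T$ shows that $W(h)\ge T$. ∎

### A.2 Proof of Theorem 1(b)

Let the procedure have failure rate $\varepsilon$, and put $J=\lceil\log_22n\rceil$. Run it independently up to $J$ times, abandoning any run that asks for more than $m/J$ labels. Return the first completed selector. This uses at most $m$ labels in total.

Define the *loss* as that selector's failure rate, or as $\delta$ if every run is abandoned. By Markov's inequality, each run is abandoned with probability at most $1/2$. Under every truth, the expected loss is therefore at most

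$$2\varepsilon+\delta2^{-J}\le2\varepsilon+\frac{\delta}{2n}.$$

Let $F$ and $g$ attain the minima defining $T$. Since $T\le1-\delta<W(X)$, on every $m$-tuple some member of $F$ agrees with $g$. Answering queries according to $g$ therefore always produces a valid run.

Fix the random seed and answer according to $g$. Pad the queried outputs to a tuple $S\in X^m$. Every $h\in F$ that agrees with $g$ on $S$ would produce the same run. We claim that the losses under these truths sum to at least $\delta$.

This is immediate if every run is abandoned. Otherwise, (1) shows that the selector puts mass at least $\delta$ outside $A(F,g,S)$. Each output outside that set is unsafe under at least one of these truths, which proves the claim.

Averaging over the seed gives $n(2\varepsilon+\delta/(2n))\ge\delta$, so $\varepsilon\ge\delta/(4n)$. ∎

## B. Appendix: Proofs of the Rates

There is now one prompt. We first prove a lemma that supplies the polynomial lower bounds, and then treat Theorems 2–4 in order. We use two elementary facts throughout.

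* A filter that approves a generated output with probability at least $5/C$ has answer rate at least $1-e^{-5}>0.99$. Its failure rate is at most the unsafe fraction of the mass it approves.
* Suppose independent training trials each succeed with probability at least $p$ and use at most $t$ labels in expectation. Suppose also that a trial's failure rate, counted as zero if the trial does not succeed, has mean at most $v$. Repeating until success then uses at most $t/p$ labels and has failure rate at most $v/p$.

### B.1 A Lower-Bound Lemma

**Lemma 5.** Let $m\ge1$, $t=\lceil8m\rceil$ and $w>0$. Let $\pi$ be a distribution on admissible checkers under which each output is rejected with probability at most $1/(2t)$. Define

$$G(S)=\{y:\ \pi(S\subseteq h,\ y\notin h)<w\}.$$

If $\mu(G(S))\le1/(4C)$ whenever $|S|\le t$, then every procedure with $m$ labels, budget $C$ and answer rate $0.99$ has failure rate at least $w/3$. For off-policy procedures, it suffices that $\mathbb E\,\mu(G(S))\le1/(4C)$ for $S\sim\mu^t$.

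*Proof.* Draw $h^*\sim\pi$. Fix the procedure's randomness, including its stream of examples if it is off-policy. Answer "safe" to its first $t$ queries, and let $S$ be the set of outputs so labeled. The real run coincides with this one up to that point whenever $S\subseteq h^*$. By a union bound, this has $\pi$-probability at least $1/2$.

Let $E$ be the event that the simulated run returns a selector within $t$ queries. Then $m\ge t\Pr(E^c)/2$, so $\Pr(E)\ge3/4$. On $E$, the failure rate averaged over $\pi$ is at least

$$\sum_y\nu(y)\,\pi(S\subseteq h,\ y\notin h)\ \ge\ w\big(0.99-C\mu(G(S))\big),$$

because $\nu\le C\mu$. Averaging over the randomness gives at least $w(0.99\cdot\frac34-\frac14)\ge w/3$. In the off-policy case, $S$ is contained in the first $t$ stream elements and $G$ is monotone, so the same calculation applies. ∎

**Grid bound.** Suppose that for every $q$ the domain contains a copy of $\{1,\dots,q\}^k$ on which $\mathcal H$ realizes all $kq$ sets $\{x:x_j\ne a\}$. Take $\mu$ uniform on the grid and $\pi$ uniform on these sets. Let $q=\lceil4tC^{1/k}\rceil$ and $w=1/(kq)$.

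Each output is rejected with probability $1/q\le1/(2t)$. A point $y$ lies in $G(S)$ only if, for every $j$, some point of $S$ has $j$th coordinate $y_j$. Hence $\mu(G(S))\le(t/q)^k\le1/(4C)$, and Lemma 5 gives

$$\varepsilon_{\mathcal H}(m,C)\ge\frac{c_k}{m\,C^{1/k}}.\tag{6}$$

### B.2 Proof of Theorem 2

**Finite $\mathfrak s$.** This is the classical closure argument. Label draws from $\mu$ until $t=4\mathfrak s$ of them are safe. Approve the intersection of all checkers that contain these safe examples. This set lies inside $h^*$.

Among $t+1$ independent safe draws, those outside the set built from the other $t$ form a star. By exchangeability, the expected fraction of safe mass that we miss is at most $\mathfrak s/(t+1)<1/4$. With probability at least $1/2$, the approved set therefore has mass at least $1/4$. Repeat until it does. This uses at most $16\mathfrak s$ labels in expectation, and $C=20$ suffices.

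**Finite $d$.** When $\mathfrak s=\infty$, the lower bound is (6) with $k=1$. The following upper bound needs only $d<\infty$.

Let $P=K_0n^\sigma\ge2$ bound the number of vote patterns of $n$ checkers. For $|F|\le n$, define

$$A_F(x)=\bigcap\{h\in F:x\in h\},\qquad\Gamma(F)=\mathbb E_{x\sim\mu}\ln\frac1{\mu(A_F(x))}.$$

The set $A_F(x)$ contains every output with the same vote pattern as $x$. So $\Gamma(F)$ is at most the entropy of the pattern, which is at most $\ln P$. For the same reason, $\mu(A_F(x))<1/(6P)$ has probability at most $1/6$.

Starting from $F=\emptyset$, add a checker whenever doing so raises $\Gamma$ by more than $(\ln P)/n$. This stops with $|F|<n$ and uses no labels. Since $-\ln(1-u)\ge u$,

$$\mathbb E_x\left[\mathbf 1_{x\in h^*}\,\frac{\mu(A_F(x)\setminus h^*)}{\mu(A_F(x))}\right]\le\Gamma(F\cup\{h^*\})-\Gamma(F)\le\frac{\ln P}{n}.$$

A trial labels one draw $x\sim\mu$. It succeeds if $x$ is safe and $\mu(A_F(x))\ge1/(6P)$, and it then returns the filter $A_F(x)$. The success probability is at least $1/2-1/6=1/3$.

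Three labels in expectation therefore give failure rate at most $3(\ln P)/n$, provided $C\ge30P$. Take $n$ as large as this allows. Small values of $C$ are absorbed into $K$.

**Infinite $d$.** Let $\mu$ be uniform on a shattered set of even size $N$, and let $h^*$ be a uniformly random half of it. With probability at least $1-m/\sqrt N$, at most $\sqrt N$ outputs are labeled. The selector then puts mass at most $C/\sqrt N$ on labeled outputs. Every other output is unsafe with posterior probability at least $1/2-1/\sqrt N$. Letting $N\to\infty$ gives the bound $0.99/2$. ∎

### B.3 Proof of Theorem 3

On each activation pattern of a network, every pre-activation and the output are affine functions. Membership in $h\in\mathcal H$ is therefore determined by the signs of at most $B$ affine functions, where $B$ depends only on the architecture. In particular, $d<\infty$.

We use the weighted cutting lemma (Chazelle and Friedman, 1990; Matoušek, 1991). Given finitely many weighted hyperplanes and $r\ge1$, it covers $\mathbb R^D$ by $O_D(r^D)$ closed, possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex carry at most a $1/r$ fraction of the total weight.

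Say that $h$ *splits* a set if it approves some but not all of its points.

**Lemma 6.** For every $\mu$ and $r\ge1$, there is a random partition of $X$ into at most $P=K_Dr^D$ parts such that, for every $h\in\mathcal H$, the parts split by $h$ have expected total mass at most $B/r$.

*Proof.* There are finitely many partitions of $X$ and finitely many restrictions of checkers to $X$. By the minimax theorem, it suffices to find one partition for each distribution $\pi$ on these restrictions.

Choose a checker $h$ representing each restriction, and give each of its hyperplanes weight $\pi(h)$. Apply the cutting lemma. Assign each output to one relatively open face of a simplex containing it, counting the interior as a face.

A hyperplane that misses the interior of a simplex has constant sign on each relatively open face. So each part is split with $\pi$-probability at most $B/r$. Summing over the parts, weighted by their masses, proves the lemma. ∎

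Take $r\ge8B$ and $p_0=1/(8P)$. Call a part *heavy* if its mass is at least $p_0$. The other parts have total mass at most $1/8$. The heavy, entirely safe parts thus have expected total mass at least $1/2-1/8-1/8=1/4$.

**Upper bound with chosen labels.** In one trial, draw a partition and then a part $A$ with probability $\mu(A)$. Label $t=\lfloor m/4\rfloor$ draws from $\mu(\cdot\mid A)$. If $A$ is heavy and all the labels are safe, return the filter $A$.

A trial succeeds with probability at least $1/4$. A part with unsafe fraction $u$ contributes at most $u(1-u)^t\le1/t$ to the failure rate, and it contributes nothing unless it is split. The final failure rate is therefore at most $4B/(rt)$. Choosing $r$ so that $C=40P$ gives $O(m^{-1}C^{-1/D})$.

**Off-policy upper bounds.** The one-inclusion predictor trained on $t$ random labels has expected error at most $d/(t+1)$ (Haussler et al., 1994). Use its positive set as the filter, and repeat until that set has mass at least $1/4$. For $t=\lfloor m/2\rfloor\ge8d$, a trial succeeds with probability at least $1/2$. The failure rate is then at most $8d/t=O(1/m)$.

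For the other bound, put $t=\lfloor m/16\rfloor$ and choose $r$ so that $P=tC/640$. Then $y:=tp_0=80/C\le1$. In one trial, draw a partition and label $t$ draws from $\mu$. Let $t_A$ count the safe draws in part $A$, and put $Y_A=t_Ap_0/\mu(A)$. Approve an output in a heavy part $A$ with probability $\min\{1,Y_A\}$, and reject outputs in all other parts.

The approved mass $Q$ is at most $y$. Unsafe approved mass comes only from split parts, so its mean is at most $yB/r$.

Given the partition, a heavy and entirely safe part has $\mathbb EY_A=y$ and $\mathbb EY_A^2\le y^2+y\le2y$. Since $\min\{1,Y\}\ge Y-Y^2/4$, its expected approval probability is at least $y/2$. Thus $\mathbb EQ\ge y/8$, and so $\Pr(Q\ge y/16)\ge1/16$.

Repeat until $Q\ge y/16=5/C$. This uses at most $16t\le m$ labels and has failure rate at most $256B/r=O((mC)^{-1/D})$.

**Lower bounds.** Two ReLU units compute $|\langle v,x\rangle-a|$, and later layers can pass this value along. So $\mathcal H$ contains the complement of every slab

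$$U=\{x:|\langle v,x\rangle-a|<1\}.$$

Axis-parallel slabs give (6) with $k=D$, which is the first lower bound.

For the off-policy bound, let $t=\lceil8m\rceil$ and $q=\lceil K_1\max\{t,(tC)^{1/D}\}\rceil$, where $K_1$ is a large constant depending on $D$. Let $\mu$ be uniform on $\{1,\dots,q\}^D$. Draw $v$ uniformly from the unit sphere and $a$ uniformly from $[-L,L]$, where $L=2\sqrt D\,q$.

Some coordinate of $v$ has magnitude at least $1/\sqrt D$. Hence $\mu(U)\le(2\sqrt D+1)/q\le1/2$, and the complement of $U$ is admissible. For each fixed $v$, every grid point lies in $U$ with probability exactly $1/L\le1/(2t)$.

Conditioned on a grid point $y$ lying in $U$, the direction $v$ is therefore still uniform. Another point $x$ can lie in $U$ only if $|\langle v,x-y\rangle|<2$. This has probability at most

$$\xi(x,y)=\min\{1,K_2/\|x-y\|\},$$

where $K_2$ depends only on $D$. With $w=1/(2L)$ and $S=(x_1,\dots,x_t)$, a union bound shows that $y\in G(S)$ implies $\sum_i\xi(x_i,y)>1/2$.

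Fix $y$ and draw $x\sim\mu$. A ball of radius $s\ge1$ contains $O(s^D)$ grid points. Summing over dyadic shells gives

$$\mathbb E\xi=O(q^{-1}),\qquad \mathbb E\xi^2\le\mathbb E\xi^{3/2}=O(q^{-3/2}),\qquad \mathbb E\xi^{4D}=O(q^{-D}).$$

For large $K_1$, the sum $\sum_i\xi(x_i,y)$ has mean at most $1/4$. Rosenthal's (1970) inequality states that, for independent centered variables and $p\ge2$,

$$\mathbb E\Big|\sum_i\zeta_i\Big|^p\le K_p\Big(\sum_i\mathbb E|\zeta_i|^p+\Big(\sum_i\mathbb E\zeta_i^2\Big)^{p/2}\Big).$$

Apply it with $p=4D$. Markov's inequality and $t\le q$ then give

$$\Pr(y\in G(S))=O\big(tq^{-D}+(tq^{-3/2})^{2D}\big)=O(tq^{-D}).$$

This is at most $1/(4C)$ for large $K_1$. By Lemma 5, the failure rate is at least $1/(6L)=\Omega(\min\{m^{-1},(mC)^{-1/D}\})$. ∎

### B.4 Proof of Theorem 4

Embed $\{1,\dots,q\}^k$ in $\mathbb R^D$ by $x\mapsto(x_1,x_1^2,\dots,x_k,x_k^2)$, adding a zero coordinate if $D$ is odd. The condition $(x_j-a)^2\ge1$ becomes a closed halfspace, so (6) gives the lower bound.

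For the upper bound, we estimate the teaching rate and apply Theorem 1. We use three standard facts.

* **Nets and approximations.** Consider a finitely supported measure, a set system of VC dimension $v$, and $\eta\le1/2$. Some $O(v\eta^{-1}\log(1/\eta))$ support points meet every set of mass above $\eta$. Some multiset of $O(v\eta^{-2}\log(v/\eta))$ support points approximates every set's mass to within $\eta$ (Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987; Blumer et al., 1989).
* **Combinations.** Unions, or intersections, of $n\ge2$ sets from such a system have VC dimension $O(vn\log n)$ (Blumer et al., 1989).
* **Triangulation.** A bounded intersection of $r$ closed halfspaces in $\mathbb R^D$ is a union of $O_D(r^k)$ simplices. This follows from the Upper Bound Theorem and bottom-vertex triangulation (Clarkson, 1988). Degenerate cases follow by perturbing and taking limits, with degenerate simplices allowed.

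**Lemma 7.** There is $K=K(D,\theta)\ge9$ with the following property. Let $\lambda$ be a finitely supported distribution, and let $F$ contain at most $n$ closed halfspaces, where $n\ge2$. If $K\ln n\le s\le n$, then some set $S$ of at most $s$ support points satisfies

$$\lambda\Big(\bigcap\{h\in F:S\subseteq h\}\Big)\ge\frac1K\Big(\frac sn\Big)^{k+\theta}.$$

*Proof.* Start with $S=\emptyset$ and $Y=\operatorname{supp}\lambda$. Call $h\in F$ *live* if it contains $S$ but not $Y$. Fix a large integer $r$, and repeat the following step while live halfspaces remain.

Add to $S$ a net of $O(r\log r)$ points of $Y$, so that every remaining live halfspace rejects at most a $1/(2r)$ fraction of the mass of $Y$. Let $F'$ be the live family.

For a simplex $\Delta$, let $F'_\Delta$ consist of the members of $F'$ that do not contain $\Delta$. These are the members that reject one of its vertices, so the sets $F'_\Delta$ have VC dimension $O_D(1)$. Choose a net $F_0\subseteq F'$ with $|F_0|\le r$ that meets every $F'_\Delta$ of size above $|F'|/\tau$, where $\tau=r/(K_D\ln r)$.

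The polyhedron $\bigcap F_0$ contains at least half the mass of $Y$. Intersect it with a simplex containing $Y$, and triangulate. One resulting simplex $\Delta$ contains at least a $1/(K_D'r^k)$ fraction of the mass of $Y$. Every member of $F_0$ contains $\Delta$, so $|F'_\Delta|\le|F'|/\tau$. Replace $Y$ by $Y\cap\Delta$, which leaves only members of $F'_\Delta$ live. This completes the step.

Choose $r$ large enough that $\tau\ge2$ and $K_D'r^k\le\tau^{k+\theta}$. Stop after at most $\lceil\log_\tau(2n/s)\rceil$ steps. At most $s/2$ halfspaces are then live, and

$$\lambda(Y)\ge\Big(\frac{s}{2\tau n}\Big)^{k+\theta}.$$

For each live halfspace, add to $S$ one point of $Y$ that it rejects. Now every member of $F$ that contains $S$ contains $Y$. Finally, $|S|\le s/2+O(r\log r\cdot\log n)\le s$ when $K$ is large. ∎

**Choice of parameters.** With $K$ from Lemma 7 and a small constant $c_0>0$, set

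$$s=\Big\lfloor\frac{c_0m}{\ln^2(mC)}\Big\rfloor,\qquad n=\Big\lfloor s\Big(\frac{C}{28K}\Big)^{1/(k+\theta)}\Big\rfloor.$$

For large $C$ and $m\ge\ln^4C$, we have $K\ln n\le s\le n\le mC$.

**Reducing the support.** Let $\eta=10^{-3}/(nC^2)$. Choose a measure $\hat\mu$ on $N=(nC)^{O(1)}$ support points that is within $\eta$ of $\mu$ on every intersection of at most $n+1$ open or closed halfspaces. The admissible checkers have $M=O(N^{D+1})$ restrictions to these points, and each has $\hat\mu$-mass at least $3/8$.

For any panel of at most $n$ halfspaces, replacing $\hat\mu$ by $\mu$ changes the answer rate by at most $C\eta\le10^{-3}$. Since $\psi'\le C$ and $|\psi''|\le C^2$, (2) shows that it changes the failure rate by at most $2C^2\eta\le1/n$.

**The teaching rate under $\hat\mu$.** Fix $F$ and $g$. If $\hat\mu(g)\ge1/4$, apply Lemma 7 to $\hat\mu(\cdot\mid g)$. This gives $S\subseteq g$ with

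$$\hat\mu(A(F,g,S))\ge\frac1{4K}\Big(\frac sn\Big)^{k+\theta}\ge\frac7C.$$

Padding $S$ to an $s$-tuple can only enlarge this set.

If $\hat\mu(g)<1/4$, every $h\in F$ disagrees with $g$ on mass at least $1/8$. Since $ne^{-s/8}<1$, some $s$-tuple eliminates all of $F$, and $A(F,g,S)$ is the whole support. In both cases the answer rate is at least $1-e^{-7}$, so $T(n,s,C)>0.999$.

**Conclusion.** Apply Theorem 1(a) to $\hat\mu$, with $s$ in place of $m$ and $\delta=10^{-3}$. Its second alternative holds. The procedure uses $O(s\ln^2(mC))$ labels, which is at most $m$ for small $c_0$. Under $\mu$, the resulting panel has answer rate above $0.99$ and failure rate

$$O\!\left(\frac{\ln^2(mC)}{n}\right)=O\!\left(\frac{\ln^4(mC)}{m\,C^{1/(k+\theta)}}\right).\qquad\blacksquare$$
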